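# The Limits of Chain Linking under Blockwise Missingness and Signal Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no feature block is observed by every subject group, embeddings are often aligned along a chain of overlapping groups. Liu, Tian and Tang (2026) bound the error of such a procedure and ask how to select the chain. We show that there may be no good choice. We study a Gaussian factor model of rank $r\ge3$, with groups and blocks of size $p$. Each group has a strong private block. Its subjects are strong in one common factor and one further direction, and have strength $p^\alpha$ in the others. Each shared block, or anchor, is observed by $r$ groups and has strength $p^\beta$, where $\alpha,\beta>0$ and $\alpha+\beta<1$. On a fixed pattern with six groups, joint alignment attains the oracle rate $p^{-1/2}$, while even the best chain in hindsight has worst-case error at least of order $p^{-(\alpha+\beta)/2}$. For random patterns on $G$ groups with directions in general position, held fixed as $p\to\infty$, the oracle rate requires order $G\log G$ anchors under joint alignment. It requires order $G^{r-1}/(\log G)^{r-2}$ anchors if at most $r$ groups are added at a time. Both thresholds are tight up to constants. Finally, a rank-three example shows that exponential error amplification can affect every chain although the joint estimator avoids it.

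## 1 Introduction

Integrating data from several sources often means placing subjects who were measured on different features in one latent space. Two obstacles tend to occur together. Whole feature blocks are missing in some subject groups, and the signal is uneven: a factor may be pronounced in one group and faint in another, and the features that groups share may be the least informative ones.

Liu, Tian and Tang [2026], henceforth LTT, address both obstacles with Anchor Projected PCA (APPCA). If some block is shared by all groups, APPCA can attain the rate of PCA on the complete matrix, even when that block and the groupwise subject signals are weak. Otherwise, their Algorithm 2 runs APPCA on overlapping *super-groups* $\mathcal S_1,\dots,\mathcal S_K$, each with a common block, and links the results in order. Their Theorem 3 multiplies the local errors by factors as large as
$$\prod_{k=2}^K(1+\omega_k),\qquad \omega_k=\frac{\sigma_{\max}(\Theta_{\mathcal R_k})}{\sigma_{\min}(\Theta_{\mathcal O_k})}. \tag{1}$$
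Here $\Theta$ holds the subject embeddings, and $\mathcal O_k$ and $\mathcal R_k$ are the old and new subjects of $\mathcal S_k$. LTT regard such amplification as unavoidable in sequential alignment, but give no lower bound. They leave the selection of the chain as an open problem.

We ask how much could be gained from a better chain, a better local estimator, or a better linking rule. Our lower bounds use only one property of chain linking: the relative embedding of the groups linked so far is computed from their own data and is never revised. In the Gaussian model of Section 2, with $\alpha+\beta<1$, we reach three conclusions.

First, committing early can change the rate. For a fixed pattern with strong directions in general position, a set of at least $r$ groups can be aligned from its own data at the oracle rate exactly when it is *rigid*, which is a rank condition. The whole collection can be rigid while every chain passes through a set that is not. The weak subject signal then enters the leading error term, even if the chain is selected after seeing the data and the truth.

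Second, this is typical of random patterns over a wide range of densities. With $B$ anchors on $G$ groups, the oracle rate requires adding about $(G^{r-1}/B)^{1/(r-2)}$ groups in a single step. This holds, up to a logarithmic factor, from $B\asymp G\log G$ to $B\asymp G^{r-1}/(\log G)^{r-2}$. Beyond that range, steps of at most $r$ groups suffice.

Third, well-conditioned overlaps do not prevent the loss when the chain is long. We construct rank-three instances that admit a chain with bounded $\omega_k$. On them, every chain amplifies the alignment noise exponentially in $G$, until the error nearly reaches $p^{-(\alpha+\beta)/2}$. A joint spectral estimator amplifies it by $\mathcal O(G^{3/2})$.

Section 2 gives the model and a six-group example. Section 3 describes the estimators used for the upper bounds, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material at the end.

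### 1.1 Related Work

**Sequential and Global Alignment.** Bishop and Yu [2014], Zheng et al. [2024] and Zheng and Tang [2025] align overlapping submatrices along a sequence or a tree. The closest comparison with joint alignment is that of Zheng, De and Kunisky [2026]. They propose a global synchronization method, show that it improves on a particular tree-based method in a simplified model of rank one or two, and prove lower bounds for detection. Our lower bounds concern estimation and apply to all procedures that commit sequentially.

The qualitative advantage of global methods is also known in point-cloud registration. Chaudhury et al. [2015, Figure 1] give noiseless patches that can be registered jointly but not pairwise. In our model every group has full rank, so every chain succeeds without noise, and the obstruction is statistical. Our joint estimator applies the alignment matrix of Zhang and Zha [2004] to the projected anchors of LTT. Neither ingredient is new.

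**Rigidity and Random Hypergraphs.** Our rigidity condition is the linear version of affine rigidity [Zha and Zhang, 2009; Gortler et al., 2013]. It also governs subspace identification from incomplete samples [Pimentel-Alarcón et al., 2015]. Growing a set one vertex at a time through hyperedges is known as propagation. Its threshold in random 3-uniform hypergraphs is due to Coja-Oghlan et al. [2012], whose result gives the combinatorial part of Theorem 4(c) for $r=3$. We must also exclude procedures that do not propagate, and locate rigid sets that propagation cannot reach. The long-chain example borrows an idea from numerical analysis: a well-conditioned boundary value problem can be unstable when solved by marching from one end [Wright, 1993].

### 1.2 Notation

We write $[G]=\{1,\dots,G\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator (or Euclidean) norm and the Frobenius norm. The pseudoinverse of $Q$ is $Q^+$, and $\preceq$ is the positive semidefinite order. A subscript $A\subseteq[G]$ selects the rows belonging to the groups in $A$. Positive constants $c,C$ may change between occurrences, and each theorem says what they depend on.

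## 2 Problem Setup

We use the model and loss of LTT:
$$X=\Theta\Phi^\top+E,\qquad \operatorname{err}(\widehat\Theta)=\frac1{\sqrt n}\min_{H\in\mathbb R^{r\times r}}\|\widehat\Theta H-\Theta\|_F .$$
The matrices $\Theta,\widehat\Theta$ are $n\times r$, with $r=d+1\ge3$. The entries of $E$ are independent $N(0,1)$. Lower bounds for this noise also hold for the larger sub-Gaussian class of LTT.

**(1) Missingness Pattern.** There are $G$ groups of $p\ge r$ subjects, so $n=Gp$, and every feature block has $p$ features. Group $g$ has embeddings $\Theta_g$ and observes a *private* block with loadings $\Phi_{(g)}$. The other blocks are *anchors*. An anchor is identified with the set $b\subseteq[G]$ of the $r$ groups that observe it, and has loadings $\Phi_b$. The family of anchors is $\mathcal B$.

**(2) Signal Strengths.** Let $u$ be the last coordinate vector of $\mathbb R^r$, and identify $u^\perp$ with $\mathbb R^d$. Every group is strong in the direction $u$, which may be thought of as an intercept. Group $g$ is also strong in a unit direction $v_g\in\mathbb R^d$. For $\alpha,\beta\in(0,1]$, put
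$$\Pi_g=uu^\top+v_gv_g^\top,\qquad \Sigma_g=p\,\Pi_g+p^\alpha(I-\Pi_g).$$
The parameter class $\mathcal C$ consists of all $(\Theta,\Phi)$ such that, for every $g$ and $b$,
$$\tfrac12\Sigma_g\preceq\Theta_g^\top\Theta_g\preceq2\Sigma_g,\qquad \tfrac12p^\beta I\preceq\Phi_b^\top\Phi_b\preceq2p^\beta I,\qquad \tfrac12pI\preceq\Phi_{(g)}^\top\Phi_{(g)}\preceq2pI .$$
The exponents $\alpha$ and $\beta$ have the same meaning as in LTT.

We call $(\mathcal B,v_1,\dots,v_G)$ a *design*, and always require any $d$ directions within one anchor to be linearly independent. The design is in *general position* if any $d$ of the $G$ directions are independent. Estimators may know the design, $\alpha$ and $\beta$. For a fixed design, an estimator *attains the rate* $\epsilon_p$ if its error is $\mathcal O_P(\epsilon_p)$ uniformly over $\mathcal C$ as $p\to\infty$. As in LTT, we call $p^{-1/2}$ the *oracle rate*.

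**(3) Sequential Procedures.** Let $X_A$ denote all observed entries of the groups in $A$.

**Definition 1.** An estimator *freezes* $A\subseteq[G]$ if the columns of $\widehat\Theta_A$ lie in a subspace of dimension at most $r$ that depends only on $X_A$ and independent randomness. A *schedule* is a sequence $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_K=[G]$. Its *width* is $\max_k|A_k\setminus A_{k-1}|$. An estimator *follows* the schedule if it freezes every $A_k$.

Algorithm 2 of LTT freezes each union $\mathcal S_1\cup\dots\cup\mathcal S_k$, because later steps only multiply the existing rows on the right by a common matrix. A super-group is a single group or a subset of an anchor, so the width is at most $r$. Definition 1 allows much more, since each step may make arbitrary use of all the data read so far. A hierarchical scheme that merges two aligned clusters by a linear map, computed from their data, likewise freezes every cluster that it forms.

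**Definition 2.** Let $|A|\ge r$. A *motion* of $A$ is a vector $\xi\in\mathbb R^A$ such that, for every anchor $b\subseteq A$, some $y_b\in\mathbb R^d$ satisfies $\xi_g=v_g^\top y_b$ for all $g\in b$. It is *trivial* if a single $y$ satisfies $\xi_g=v_g^\top y$ for all $g\in A$. The set $A$ is *rigid* if all its motions are trivial, and *flexible* otherwise.

Each anchor imposes one linear equation on $\xi$, and the trivial motions have dimension at most $d$. Therefore
$$\text{a set $A$ that contains fewer than $|A|-d$ anchors is flexible.} \tag{2}$$

### 2.1 A Motivating Case Study

Take $r=3$, four shared modalities, and six groups, one for each pair $\{i,j\}$ of modalities. Each modality is an anchor observed by three groups. Let $v_{ij}$ be proportional to $(m_{ij},-1)$, where
$$(m_{14},m_{24},m_{34},m_{12},m_{23},m_{13})=(1,2,3,4,5,6).$$

**The Whole Design Is Rigid.** A motion satisfies $v_{ij}^\top(y_i-y_j)=0$ for all pairs. After subtracting a trivial motion, $y_4=0$, and hence $y_i=t_i(1,i)$ for $i\le3$. The remaining equations are $3t_1=2t_2$, $3t_2=2t_3$ and $5t_1=3t_3$. Their only solution is zero.

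**Every Chain Freezes a Flexible Set.** A chain starts with at most three groups and adds at most two at a time. It thus passes through a set of four or five groups. Four groups contain at most one anchor, and five groups contain two. By (2), that set is flexible.

Theorem 3 below now shows that joint alignment attains $p^{-1/2}$, whereas the best chain has worst-case error at least of order $p^{-(\alpha+\beta)/2}$. For small $\alpha$, this is close to the rate $p^{-\beta/2}$ of the shared-block baseline that APPCA was designed to improve.

## 3 Methodology

### 3.1 The Base Case: Joint Alignment

**Algorithm 1 (joint alignment of a set $A$ of groups).**

1. For $g\in A$, let $\widehat U_g\in\mathbb R^{p\times r}$ hold the top $r$ left singular vectors of the private block of $g$.
2. For each anchor $b\subseteq A$, stack the projected blocks $\widehat U_g^\top X_{g,b}$, $g\in b$, into $Y_b\in\mathbb R^{r^2\times p}$. Let $\widehat P_b$ be the projection onto its top $r$ left singular vectors.
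3. Let $\widehat Q$ hold the bottom $r$ orthonormal eigenvectors of the quadratic form $z\mapsto\sum_{b\subseteq A}\|(I-\widehat P_b)z_b\|^2$ on $(\mathbb R^r)^A$.
4. Return $\widehat\Theta_g=\widehat U_g\widehat Q_g$ for $g\in A$.

The scale of the output does not affect the loss.

### 3.2 The General Case: Alignment in Stages

**Algorithm 2 (alignment along a schedule).** Let $\widehat Q^{(k)}$ be the matrix computed by Algorithm 1 on $A_k$. Set $\widehat Z_{A_1}=\widehat Q^{(1)}$. For $k\ge2$, with $O=A_{k-1}$ and $R=A_k\setminus O$, set
$$\widehat Z_R=\widehat Q^{(k)}_R\big(\widehat Q^{(k)}_O\big)^+\widehat Z_O .$$
Return $\widehat\Theta_g=\widehat U_g\widehat Z_g$ for all $g$. This estimator follows the schedule.

## 4 Theoretical Results

### 4.1 Lower Bound for Sequential Procedures

For families $x=(x_g)_{g\in A}$ and $y=(y_b)_{b\in\mathcal B}$ of vectors in $\mathbb R^d$, define
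$$J_A(x,y)=p^\beta\sum_{b\in\mathcal B}\sum_{g\in b\cap A}(x_g-y_b)^\top\Sigma_g(x_g-y_b).$$
For $T\subseteq A$ with $|T|=r$, let $D_T(x)$ be the determinant with rows $(v_g^\top,\,v_g^\top x_g)$, $g\in T$. It is linear in $x$. With $M=G+|\mathcal B|$, put
$$\delta(A)=\max_T\ \sup_{(x,y)\ne0}\frac{|D_T(x)|}{\{M(\|x\|^2+\|y\|^2)+J_A(x,y)\}^{1/2}} .$$
The numerator measures a deformation of the embeddings that no global linear map can undo. The form $J_A$ measures how visible it is in $X_A$.

**Theorem 1.** *Consider any design. Suppose that $\widehat\Theta^{(i)}$ freezes a set $A^{(i)}$ of at least $r$ groups, for $i=1,\dots,N$. Then there is a parameter in $\mathcal C$ at which, with probability at least $1/2$,*
$$\min_{i\le N}\operatorname{err}(\widehat\Theta^{(i)})\ \ge\ \frac{c}{N\sqrt G}\,\min_{i\le N}\delta(A^{(i)}),$$
*where $c$ depends only on $r$.*

**Remark 1 (Selection in Hindsight).** The minimum over estimators is inside the probability. The bound therefore covers every rule for selecting one of the $N$ outputs, including rules that use all the data or the true $\Theta$. A fixed design has finitely many chains once steps that add no group are discarded. Running a given procedure on all of them thus changes the bound only by a constant that depends on the design.

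### 4.2 Estimation Error Bound for Algorithm 1

Let $\nu=\min_{b}\lambda_{\min}(\sum_{g\in b}\Pi_g)>0$. Let $\kappa(A)\in[0,\infty]$ be the smallest constant such that
$$\min_{f\in\mathbb R^r}\sum_{b\subseteq A}\|f_b-f\|^2\le\kappa(A)\sum_{b\subseteq A}\sum_{g\in b}\|\Pi_g(h_g-f_b)\|^2\quad\text{for all }h_g,f_b\in\mathbb R^r. \tag{3}$$
Neither quantity depends on $p$.

**Theorem 2.** *Suppose that every group observes an anchor and that $p^\alpha\ge288$. For every parameter in $\mathcal C$ and every $t\ge1$, with probability at least $1-Ge^{-p/2}-t^{-2}$, Algorithm 1 on $[G]$ satisfies*
$$\operatorname{err}(\widehat\Theta)\le C\left(p^{-1/2}+\frac t\nu\sqrt{|\mathcal B|\,\{1+\kappa([G])\}}\;p^{-(1+\beta)/2}\right),$$
*where $C$ depends only on $r$.*

### 4.3 Rates for a Fixed Design

**Theorem 3.** *Fix a design in general position.*

*(a) If the sets $A_1,\dots,A_K$ of a schedule are all rigid, Algorithm 2 attains the rate $p^{-1/2}$. In particular, Algorithm 1 does so if $[G]$ is rigid.*

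*(b) Suppose that each of $N$ estimators freezes some flexible set. Then at some parameter in $\mathcal C$, with probability at least $1/2$, all of them have error at least $(c/N)\,p^{-(\alpha+\beta)/2}$. The constant $c$ depends only on the design.*

*(c) If the anchors connect all groups, some estimator following a schedule of width $r$ attains the rate $p^{-1/2}+p^{-(\alpha+\beta)/2}$.*

**Remark 2 (Both Weaknesses Matter).** By (c), the exponent in (b) is sharp when $\alpha+\beta<1$, and sequential alignment can attain the oracle rate on any connected design when $\alpha+\beta\ge1$. Weak anchors alone, or weak groups alone, therefore create no gap.

### 4.4 Thresholds for Random Missingness Patterns

Assume $\alpha+\beta<1$. The *critical width* $w_*$ of a design is the least $w$ such that some estimator following a schedule of width at most $w$ attains the oracle rate. We set $w_*=\infty$ if there is none. In this definition $p\to\infty$ with the design fixed.

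**Theorem 4.** *Fix $r=d+1\ge3$ and $\alpha+\beta<1$. For each $G$, take any directions in general position, and make each $r$-subset of $[G]$ an anchor independently with probability $q$. Put*
$$B=q\binom Gr,\qquad s_*=(qG)^{-1/(d-1)}\asymp(G^d/B)^{1/(d-1)} .$$
*There are $c,C$, depending only on $r$, such that the following hold with probability tending to one as $G\to\infty$.*

*(a) If $B\le cG\log G$, then $w_*=\infty$.*

*(b) If $CG\log G\le B\le cG^d/(\log G)^{d-1}$, then $[G]$ is rigid, but every set of between $s_*/16$ and $s_*/8$ groups is flexible. Moreover,*
$$s_*/16\ \le\ w_*\ \le\ Cs_*(\log G)^{1/(d-1)} .$$

*(c) If $B\ge CG^d/(\log G)^{d-1}$, then $w_*\le r$.*

**Remark 3 (Coarse and Fine Steps).** In the range (b), every chain freezes a set in the flexible window. So does every scheme that starts from single anchors and merges two clusters at a time. Theorem 3(b) applies to all of them, while Algorithm 1 attains the oracle rate. For example, if $r=3$ and $B=G^{3/2}$, an estimator with the oracle rate must add at least order $\sqrt G$ groups in one step.

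### 4.5 Error Amplification along Long Chains

We now let $G$ grow with $p$.

**Theorem 5.** *Let $r=3$, let $\ell\ge5$ be odd, and put $\rho=1/\{2\sin(\pi/(2\ell))\}>1.6$. There are $c,C,G_0$, depending only on $\ell$, such that every $G\ge G_0$ admits a design with at most three anchors per group and the following properties.*

*(a) Some chain of $K=G-2$ anchors has $\omega_k\le3\rho$ for all $k$ and all parameters in $\mathcal C$.*

*(b) If $p^\alpha\ge288$ and $t\ge1$, then for every parameter in $\mathcal C$, with probability at least $1-Ge^{-p/2}-t^{-2}$, Algorithm 1 has error at most*
$$C\big(p^{-1/2}+t\,G^{3/2}p^{-(1+\beta)/2}\big).$$

*(c) Suppose that each of $N$ estimators freezes a proper subset of $[G]$ with at least $m\ge G/2$ groups. Then at some parameter in $\mathcal C$, with probability at least $1/2$, all of them have error at least*
$$\frac{c}{NG^{3/2}}\min\left\{\rho^{m}p^{-(1+\beta)/2},\ p^{-(\alpha+\beta)/2}\right\}.$$

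**Remark 4 (Comparison with the Amplification Factor).** The last step of any chain adds at most two groups, so (c) applies to every chain with $m=K$. For the chain in (a), the product (1) is at most $(4\rho)^K$, while the lower bound contains $\rho^K$. Exponential amplification is thus necessary, and its base in (1) is correct within a factor of four, for arbitrarily large $\rho$. Our factor multiplies the alignment noise, which is only one part of the local error in LTT. We do not claim that their entire bound is attained.

For a concrete separation, take $\alpha+\beta<1$ and $K=\lceil\log p/(2\log\rho)\rceil$. Algorithm 1 then has error $\mathcal O_P(p^{-1/2})$. The best of any $p^{o(1)}$ chain-linked estimators has worst-case error at least $p^{-(\alpha+\beta)/2-o(1)}$.

## 5 Discussion

Within the model studied here, the robustness of APPCA to weak subject signals extends to all rigid designs in general position. It need not survive sequential commitment, and chain selection cannot restore it. A procedure that seeks the oracle rate must instead use wide steps, revise earlier alignments, or read beyond the groups that it freezes.

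Several questions remain. The lower bound uses a factor that is strong in all groups, and it does not cover rank two. The upper bounds are proved only for Gaussian noise of constant variance. The two bounds on $w_*$ in Theorem 4(b) differ by a factor of order $(\log G)^{1/(d-1)}$. Finally, Theorem 5 does not rule out gains from selecting among exponentially many chains.

## Supplementary Material

### A. Proof of Theorem 1

We use one prior for all frozen sets. Under it, the model is exactly linear.

**Step 1: A linear submodel.** Fix $\Theta_g^0$, $\Phi_b^0$ and $\Phi_{(g)}^0$ with Gram matrices $\Sigma_g$, $p^\beta I$ and $pI$. For $z\in u^\perp$ put $\Psi(z)=I+zu^\top$, so that $\Psi(z)\Psi(z')=\Psi(z+z')$. Given $x_g,y_b\in u^\perp$ for all groups and anchors, set
$$\Theta_g=\Theta_g^0\Psi(x_g),\qquad \Phi_b=\Phi_b^0\Psi(-y_b)^\top,\qquad \Phi_{(g)}=\Phi_{(g)}^0\Psi(-x_g)^\top .$$
The means of the private blocks do not depend on $(x,y)$, and
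$$\Theta_g\Phi_b^\top=\Theta_g^0\Phi_b^{0\top}+\Theta_g^0(x_g-y_b)(\Phi_b^0u)^\top . \tag{4}$$

Give all coordinates of $(x,y)$ independent $N(0,1/(64dM))$ priors. Let $\mathcal K$ be the event that every $x_g$ and $y_b$ has norm at most $1/4$. Since $\mathbb E(\|x\|^2+\|y\|^2)=1/64$, Markov's inequality gives $\mathbb P(\mathcal K)\ge3/4$.

On $\mathcal K$ the parameter belongs to $\mathcal C$. Indeed, the singular values of each $\Psi$ lie in $[3/4,5/4]$, and for all $h\in\mathbb R^r$,
$$\|(\Theta_g-\Theta_g^0)h\|\le\tfrac14\sqrt p\,|u^\top h|\le\tfrac14\|\Theta_g^0h\| .$$

Fix a set $A$. By (4), the posterior of $((x_g)_{g\in A},y)$ given $X_A$ is Gaussian, with precision form
$$64dM(\|x\|^2+\|y\|^2)+J_A(x,y).$$
The variance of a linear functional is the supremum of its square divided by the precision form. For the maximizing $T$ in $\delta(A)$, the posterior standard deviation of $D_T(x)$ is therefore at least $\delta(A)/(8\sqrt d)$.

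**Step 2: An accurate subspace determines $D_T$.** Let $P$ be an orthogonal projection of rank at most $r$. Suppose that two parameters $x,x'$ allowed by $\mathcal K$ both satisfy
$$\|(I-P)\Theta_A\|_F\le\varepsilon\sqrt{Gp}. \tag{5}$$
Then the matrix $F=[\,\Theta_A(x),\ (\Theta_A(x')-\Theta_A(x))u\,]$, which has $r+1$ columns, satisfies $\sigma_{r+1}(F)\le3\varepsilon\sqrt{Gp}$.

Consider the vectors $p^{-1/2}\Theta_g^0v_g$ for $g\in T$, and $p^{-1/2}\Theta_{g_0}^0u$ for one $g_0\in T$. Extended by zero outside their own groups, they are orthonormal. Multiplying $F$ on the left by their transposes gives $\sqrt p\,F_0$, where the square matrix $F_0$ has rows
$$\big(v_g^\top,\ v_g^\top x_g,\ v_g^\top(x_g'-x_g)\big)\quad(g\in T),\qquad(0^\top,\ 1,\ 0).$$
These rows have norm at most $2$, and $\sigma_{r+1}(F_0)\le3\varepsilon\sqrt G$. Expanding the determinant along the last row gives
$$|D_T(x')-D_T(x)|=|\det F_0|\le\|F_0\|^r\sigma_{r+1}(F_0)\le C\varepsilon\sqrt G .$$

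**Step 3: A union bound.** Let $\widehat\Theta$ freeze $A$, and let $P$ project onto the subspace in Definition 1. If $\operatorname{err}(\widehat\Theta)\le\varepsilon$, then (5) holds. Condition on $X_A$ and the estimator's randomness, which fixes $P$. By Step 2, $\mathcal K$ and (5) confine $D_T(x)$ to an interval of length $C\varepsilon\sqrt G$. Step 1 now gives
$$\mathbb P\{\mathcal K,\ \operatorname{err}(\widehat\Theta)\le\varepsilon\}\le C\varepsilon\sqrt G/\delta(A).$$

We may assume $\min_i\delta(A^{(i)})>0$. Take $\varepsilon=c\min_i\delta(A^{(i)})/(N\sqrt G)$, with $c$ so small that these $N$ probabilities sum to at most $1/4$. With probability at least $1/2$, the event $\mathcal K$ holds and all $N$ errors exceed $\varepsilon$. Hence, for some parameter in $\mathcal K$, all errors exceed $\varepsilon$ with conditional probability at least $1/2$. ∎

### B. Proof of Theorem 2

**Step 1: Groupwise subspaces.** Put $Z_g=\widehat U_g^\top\Theta_g$. A $p\times p$ standard Gaussian matrix has norm at most $3\sqrt p$ with probability at least $1-e^{-p/2}$. Assume this for the noise in every private block.

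The $(r+1)$th singular value of such a block is then at most $3\sqrt p$, so $\|(I-\widehat U_g\widehat U_g^\top)\Theta_g\Phi_{(g)}^\top\|\le6\sqrt p$. Consequently,
$$\|\Theta_g-\widehat U_gZ_g\|^2\le72,\qquad \tfrac14\Sigma_g\preceq\tfrac12\Sigma_g-72I\preceq Z_g^\top Z_g\preceq2\Sigma_g. \tag{6}$$
In particular, any estimator of the form $\widehat\Theta_g=\widehat U_g\widehat Z_g$ satisfies
$$\operatorname{err}(\widehat\Theta)\le\sqrt{72r/p}+n^{-1/2}\min_H\|\widehat ZH-Z\|_F. \tag{7}$$

**Step 2: Projected anchors.** Given the private blocks, $Y_b=Z_b\Phi_b^\top+E_b$, where $E_b$ is an $r^2\times p$ standard Gaussian matrix. Thus $Y_bY_b^\top-pI=Z_b\Phi_b^\top\Phi_bZ_b^\top+\Delta_b$, with
$$\Delta_b=Z_b\Phi_b^\top E_b^\top+E_b\Phi_bZ_b^\top+(E_bE_b^\top-pI),\qquad\mathbb E\|\Delta_b\|_F^2\le C(p^{1+\beta}+p).$$
By (6), the signal matrix has rank $r$, and its $r$th eigenvalue is at least $\nu p^{1+\beta}/8$.

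Let $P_b$ project onto the column space of $Z_b$. The Davis–Kahan theorem [Yu et al., 2015, Theorem 2] bounds $\|\widehat P_b-P_b\|_F$ by $2\sqrt2\,\|\Delta_b\|_F$ divided by that eigenvalue. By Markov's inequality, with conditional probability at least $1-t^{-2}$,
$$\eta:=\Big(\sum_b\|\widehat P_b-P_b\|_F^2\Big)^{1/2}\le\frac{Ct}\nu\sqrt{|\mathcal B|}\;p^{-(1+\beta)/2}. \tag{8}$$

**Step 3: Alignment.** We treat any set $A$ that is covered by the anchors inside it. Define $\mathcal Dz=((I-P_b)z_b)_{b\subseteq A}$, and define $\widehat{\mathcal D}$ in the same way from the $\widehat P_b$.

Write $z_g=Z_gh_g$ and $P_bz_b=Z_bf_b$. Then
$$\|\mathcal Dz\|^2=\sum_{b\subseteq A}\sum_{g\in b}\|Z_g(h_g-f_b)\|^2\ge\frac p4\sum_{b\subseteq A}\sum_{g\in b}\|\Pi_g(h_g-f_b)\|^2 .$$
Take the minimizing $f$ in (3), and choose one anchor containing each $g$. Since $\|Z_g\|^2\le2p$,
$$\|z-Z_Af\|^2\le2\|\mathcal Dz\|^2+4pr\sum_{b\subseteq A}\|f_b-f\|^2\le\{2+16r\kappa(A)\}\|\mathcal Dz\|^2. \tag{9}$$

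Let $Q$ be an orthonormal basis of the column space of $Z_A$. We have $\mathcal DQ=0$ and $\|\widehat{\mathcal D}-\mathcal D\|_F\le\eta$. The minimizing property of $\widehat Q$ gives
$$\|\mathcal D\widehat Q\|_F\le\eta+\|\widehat{\mathcal D}\widehat Q\|_F\le\eta+\|\widehat{\mathcal D}Q\|_F\le2\eta .$$
Apply (9) to the columns of $\widehat Q$, and use $\|(I-QQ^\top)\widehat Q\|_F=\|(I-\widehat Q\widehat Q^\top)Q\|_F$ and $\|Z_A\|\le\sqrt{2n}$. This yields
$$\|(I-\widehat Q\widehat Q^\top)Z_A\|_F\le C\sqrt{n\{1+\kappa(A)\}}\;\eta. \tag{10}$$
For $A=[G]$, the theorem follows from (7), (8) and (10). ∎

### C. Proof of Theorem 3

Constants in this section depend on the design. For (a) and (c), we work on the event (6) and use $\eta=\mathcal O_P(p^{-(1+\beta)/2})$.

**Part (a).** We first show that a rigid set $A$ is connected, and hence covered, by the anchors inside it. Otherwise $A$ splits into nonempty parts $A',A''$ joined by no such anchor. Separate trivial motions of the two parts then form a space of dimension $\min(d,|A'|)+\min(d,|A''|)>d$, contradicting rigidity.

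Next, $\kappa(A)<\infty$. Suppose that the double sum in (3) vanishes. The $u$-components of the $f_b$ agree by connectivity. Also, $\xi_g=v_g^\top h_g$ is a motion, so it is trivial. The directions in each anchor span $\mathbb R^d$, so the other components of the $f_b$ agree too. The left side of (3) therefore vanishes. Both expressions are positive semidefinite quadratic forms on a finite-dimensional space, so $\kappa(A)$ is finite.

By (10), the matrix $H_k=\widehat Q^{(k)\top}Z_{A_k}$ satisfies
$$\widehat Q^{(k)}H_k=Z_{A_k}+\mathcal O(\sqrt p\,\eta).$$
For $k\ge2$, the set $O=A_{k-1}$ contains an anchor, so $\sigma_{\min}^2(Z_O)\ge\nu p/4$. For small $\eta$, it follows that $H_k$ is invertible and $\widehat Q_O^{(k)}$ has full column rank. Hence
$$\widehat Q_R^{(k)}(\widehat Q_O^{(k)})^+=(\widehat Q_R^{(k)}H_k)(\widehat Q_O^{(k)}H_k)^+=Z_RZ_O^++\mathcal O(\eta),$$
and $\|Z_RZ_O^+\|=\mathcal O(1)$. Induction on $k$ gives $\widehat Z_{A_k}H_1=Z_{A_k}+\mathcal O(\sqrt p\,\eta)$. Now apply (7).

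**Part (b).** Let $\xi$ be a nontrivial motion of $A$, and put $x_g=\xi_gv_g$. The matrix with rows $(v_g^\top,\xi_g)$, $g\in A$, has rank $r$, so $D_T(x)\ne0$ for some $T$.

For every anchor, choose $y_b$ with $v_g^\top y_b=\xi_g$ on $b\cap A$. If $b\subseteq A$, this is possible because $\xi$ is a motion. Otherwise there are at most $d$ equations, with independent coefficient vectors. Now $\Pi_g(x_g-y_b)=0$ for $g\in b\cap A$, so $J_A(x,y)\le Cp^{\alpha+\beta}$. Thus $\delta(A)\ge cp^{-(\alpha+\beta)/2}$. There are finitely many sets $A$, and Theorem 1 applies.

**Part (c).** Choose anchors $b_1,\dots,b_K$ covering $[G]$, such that each after the first meets the union of its predecessors and adds a new group. Let $\widehat Q^b$ be an orthonormal basis of the range of $\widehat P_b$, and start with $\widehat Z_{b_1}=\widehat Q^{b_1}$. For each later anchor $b$, choose one old group $o\in b$. For every new group $g\in b$, set
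$$\widehat Z_g=\widehat Q_g^b(\widehat Q_o^b)^+\widehat Z_o .$$
The estimator $\widehat\Theta_g=\widehat U_g\widehat Z_g$ follows a schedule of width $r$.

The $g$th block of $\widehat P_bZ_b$ equals $Z_g(I+F_{gb})$, where
$$\|F_{gb}\|\le\|Z_g^{-1}\|\,\eta\,\|Z_b\|=\mathcal O_P(p^{-(\alpha+\beta)/2}).$$
When these norms are less than one,
$$\widehat Q_g^b(\widehat Q_o^b)^+=Z_g(I+F_{gb})(I+F_{ob})^{-1}Z_o^{-1}.$$
In successive steps, the factors $Z_o^{-1}$ and $Z_o$ cancel. With $H=\widehat Q^{b_1\top}Z_{b_1}$, induction gives $\widehat Z_gH=Z_g\{I+\mathcal O_P(p^{-(\alpha+\beta)/2})\}$ for all $g$. Apply (7). ∎

### D. Proof of Theorem 4

Constants depend only on $r$, and "whp" means with probability tending to one as $G\to\infty$. We use three published results.

- **Isotropic position** [Forster, 2002]. If any $d$ of $s\ge d$ vectors in $\mathbb R^d$ are independent, then a common invertible linear map and individual nonzero rescalings turn them into the rows of a matrix $U$ with $U^\top U=I_d$ and all squared row norms equal to $d/s$.
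- **Determinantal measures** [Lyons, 2003]. For an orthogonal projection matrix $\mathsf K$ of rank $m$, there is a random $m$-set $\mathcal H$ of indices with $\mathbb P(\mathcal F\subseteq\mathcal H)=\det\mathsf K_{\mathcal F,\mathcal F}$ for all $\mathcal F$.
- **Spread measures** [Frankston et al., 2021, Theorem 1.6, in its binomial form]. Suppose that a random $m$-subset $\mathcal H$ of a finite set satisfies $\mathbb P(\mathcal F\subseteq\mathcal H)\le\theta^{|\mathcal F|}$ for all $\mathcal F$. Retain each element independently with probability at least $C_0\theta\log m$, where $C_0$ is an absolute constant. The retained set contains a member of the support of $\mathcal H$ with probability tending to one as $m\to\infty$.

The random pattern can be coupled to contain two independent patterns of probability $q/2$ each. We call them the first and second rounds. Adding anchors preserves rigidity.

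**Lemma 1 (A rigid nucleus).** *If $s\to\infty$ and $C_1s_*(\log G)^{1/(d-1)}\le s\le G$, with $C_1$ large, then whp the first round makes some set of $s$ groups rigid.*

*Proof.* Choose a uniformly random $s$-set $A$, and put its directions in isotropic position $U$. This does not change which families of anchors make $A$ rigid, since motions are simply rescaled coordinatewise.

For each $r$-set $b\subseteq A$, define $a_b\in\mathbb R^A$ by $a_b^\top\xi=\det[U_b,\xi_b]$. It is supported on $b$, and the equation imposed by $b$ is $a_b^\top\xi=0$. Hadamard's inequality gives $\|a_b\|^2\le r(d/s)^d$. The Cauchy–Binet formula gives
$$\sum_b(a_b^\top\xi)^2=\det\big([U,\xi]^\top[U,\xi]\big)=\|(I-UU^\top)\xi\|^2 .$$
Hence the Gram matrix $\mathsf K=(a_b^\top a_{b'})$ is an orthogonal projection of rank $s-d$. Draw $\mathcal H$ from its determinantal measure. The $s-d$ vectors $a_b$, $b\in\mathcal H$, are independent. Thus $A$ is rigid whenever all members of $\mathcal H$ are anchors.

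Let $\mathcal F$ be a family of $j$ sets that lies in $\mathcal H$ with positive probability. By linear independence, it covers at least $j$ groups. These all lie in $A$ with probability at most $(s/G)^j$. Applying Hadamard's inequality to $\mathsf K_{\mathcal F,\mathcal F}$, we obtain
$$\mathbb P(\mathcal F\subseteq\mathcal H)\le\Big(\frac sG\Big)^j\Big(\frac{rd^d}{s^d}\Big)^j=\theta^j,\qquad\theta=rd^d\,q\,(s_*/s)^{d-1}.$$
For large $C_1$ we have $q/2\ge C_0\theta\log s$, and the spread theorem applies. ∎

Say that a group *attaches* to a set if it forms an anchor with $d$ members of that set. By general position, attaching a group to a rigid set gives a rigid set.

**Lemma 2 (Growth).** *Let $A$ be a set of $s$ groups, chosen independently of the second round. Suppose that $s\to\infty$, $C_2s_*\le s\le G/16$ and $qG^d\ge C_2\log G$, with $C_2\ge1$ large. Then whp all other groups can be attached one at a time, starting from $A$.*

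*Proof.* We build disjoint layers, with $\mathcal L_0=A$ and $|\mathcal L_{i+1}|=2|\mathcal L_i|$. At step $i$, reveal the second-round status of the $r$-sets made of $d$ members of $\mathcal L_i$ and one unused group. None of these was revealed earlier.

While $m=|\mathcal L_i|\le G/16$, at least $7G/8$ groups are unused. They attach to $\mathcal L_i$ independently, each with probability at least $\frac12\min\{1,\frac q2\binom md\}$. For large $C_2$,
$$qG\binom md\ge d^{-d}m(m/s_*)^{d-1}\ge20m .$$
The expected number that attach is thus at least $4m$. By Chernoff's bound, at least $2m$ attach except with probability $e^{-m/2}$. Choose $2m$ of them as the next layer. The failure probabilities sum to $o(1)$.

Once $m>G/16$, each remaining group fails to attach with probability at most $\exp\{-\frac q2\binom md\}\le G^{-2}$. A union bound finishes the proof. ∎

**Part (a).** For small $c$, we have $q\binom{G-1}d=rB/G\le\frac12\log G$. The expected number of groups in no anchor is then at least $G^{1/2-o(1)}$. The probability that two given groups are both isolated is $(1-q)^{-\binom{G-2}{d-1}}=1+o(1)$ times the product of the individual probabilities. By Chebyshev's inequality, whp some group is isolated, so $[G]$ is flexible. Every estimator freezes $[G]$, and Theorem 3(b) gives $w_*=\infty$.

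**Part (b).** For small $c$, we have $s_*\ge16(d+1)\log G$. Let $s_*/16\le s\le s_*/8$. For large $G$, the probability that some $s$-set contains at least $s-d$ anchors is at most
$$\binom Gs\binom{\binom sr}{s-d}q^{s-d}\le\Big(\frac{eG}s\Big)^s(s^dq)^{s-d}=\Big(\frac{eG}s\Big)^d\big\{e(s/s_*)^{d-1}\big\}^{s-d}\le G^de^{-(s-d)} .$$
The first inequality uses $\binom sr\le s^{d+1}/6$ and $s-d\ge s/2$, and the last uses $e^2<8$. The sum over $s$ is $\mathcal O(1/G)$. By (2), whp all sets with sizes in this window are flexible. Every schedule of width at most $s_*/16$ contains such a set, so Theorem 3(b) gives the lower bound on $w_*$.

For the upper bound, take $s=\lceil C_1s_*(\log G)^{1/(d-1)}\rceil$. If $B\ge CG\log G$ with $C$ large, the conditions of both lemmas hold. They give a schedule of rigid sets that starts with $s$ groups and then adds one at a time. In particular, $[G]$ is rigid, and Theorem 3(a) gives $w_*\le s$.

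**Part (c).** By monotonicity, it suffices to find a schedule of rigid sets of width $r$ when $s_*=c_0\log G$, for a small constant $c_0$. Put $s=\lceil C_2s_*\rceil$.

Run $\lfloor\sqrt G\rfloor$ trials in the first round. A trial starts with $d$ unused groups $g_1,\dots,g_d$. When it holds $g_1,\dots,g_i$, it looks for an unused group that forms an anchor with $g_i$ and $d-1$ earlier members. If one exists, it becomes $g_{i+1}$. Otherwise the trial fails. The trial succeeds on reaching $s$ groups. Members of a trial are never reused, and at least $G/2$ groups remain unused throughout.

No $r$-set is examined twice. Those examined at size $i$ contain exactly $d-1$ of $g_1,\dots,g_{i-1}$, whereas those examined earlier in the trial contain at least $d$. Those examined in earlier trials contain discarded groups.

Since $qG\ge s^{-(d-1)}$, the step at size $i$ succeeds with conditional probability at least
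$$\frac12\min\Big\{1,\ \frac{qG}4\binom{i-1}{d-1}\Big\}\ge c_1(i/s)^{d-1},\qquad c_1=\frac1{8d^{d-1}} .$$
A trial thus succeeds with conditional probability at least
$$c_1^s(s!/s^s)^{d-1}\ge(c_1e^{-(d-1)})^s\ge G^{-1/4},$$
provided $c_0$ is small. Whp some trial succeeds.

Its first $r$ groups form an anchor, which is a rigid set, and each later member attaches to its predecessors. Lemma 2 continues this order to $[G]$. Theorem 3(a) gives $w_*\le r$. ∎

### E. Proof of Theorem 5

Constants in this section depend only on $\ell$.

**The design.** Put $L=G-1$ and $\varphi=\pi/2+\pi/(2\ell)$, so that $\cos\varphi=-1/(2\rho)$. Let $v_k=(\cos k\varphi,\sin k\varphi)$ for $0\le k\le L$, where $v_0$ is auxiliary. Let $v_G$ have angle $(L-1)\varphi+\pi/2$. The anchors are
$$\{1,2,3\},\qquad\{k-3,k-1,k\}\quad(4\le k\le L),\qquad\{1,2,G\},\qquad\{L-1,L,G\}.$$
There are $G-1$ of them, and each group lies in at most three.

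For $k,k'\le L$, the vectors $v_k$ and $v_{k'}$ are parallel exactly when $\ell$ divides $k-k'$. None is parallel to $v_G$. Any two nonparallel directions span lines at an angle of at least $\pi/(2\ell)$. Thus this is a design, and $\nu\ge c$.

We have $v_k+\rho^{-1}v_{k-1}+v_{k-2}=0$ for $2\le k\le L$, and $(\sin\varphi)\,v_G=v_L+v_{L-1}/(2\rho)$. Define $\mu_k(\xi)=\xi_k+\rho^{-1}\xi_{k-1}+\xi_{k-2}$. The equation of the anchor $\{k-3,k-1,k\}$ is then
$$\mu_k-\rho\mu_{k-1}=\xi_k-(\rho-\rho^{-1})\xi_{k-1}-\rho\xi_{k-3}=0, \tag{11}$$
and that of $\{L-1,L,G\}$ is
$$\xi_L+\xi_{L-1}/(2\rho)=(\sin\varphi)\,\xi_G. \tag{12}$$
Besides the trivial motions, (11) has the growing solution $\xi_k=\rho^k$, for which $\mu_k=(1+2\rho^{-2})\rho^k$.

**Part (a).** Use the anchors in the displayed order, omitting the last. Each step after the first adds one group, so $\sigma_{\max}^2(\Theta_{\mathcal R_k})\le2p$. Each overlap consists of two groups whose directions satisfy $1-|v^\top v'|\ge1-\cos(\pi/\ell)=1/(2\rho^2)$. Hence $\sigma_{\min}^2(\Theta_{\mathcal O_k})\ge p/(4\rho^2)$, and $\omega_k\le\sqrt8\,\rho$.

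**Part (b).** By Theorem 2, it suffices to prove $\kappa([G])\le CG^2$. Let $\mathcal E^2$ be the double sum in (3), and put $\varepsilon=\sqrt G\,\mathcal E$. By Cauchy–Schwarz,
$$\sum_b\sum_{g\in b}\|\Pi_g(h_g-f_b)\|=\mathcal O(\varepsilon).$$
The pattern is connected, so the $u$-components of any two $f_b$ differ by $\mathcal O(\varepsilon)$.

Subtract a common vector from all $h_g$ and $f_b$ so that $\xi_g=v_g^\top h_g$ vanishes for $g=1,2$. The anchor equations hold for $\xi$ up to residuals whose absolute values sum to $\mathcal O(\varepsilon)$. Let $e_k$ be the residual in (11). Solving backward gives
$$\mu_k=\rho^{k-L}\mu_L-\sum_{i=k+1}^L\rho^{k-i}e_i,\qquad\text{so}\qquad\sum_{k=3}^L|\mu_k-\rho^{k-L}\mu_L|=\mathcal O(\varepsilon).$$

Put $\zeta=\mu_L/(1+2\rho^{-2})$ and $\xi_k'=\xi_k-\zeta\rho^{k-L}$ for $k\le L$. Then $\sum_k|\mu_k(\xi')|=\mathcal O(\varepsilon)$, and $\xi_1',\xi_2'=\mathcal O(|\zeta|\rho^{-L})$. The recurrence $\mu_k=0$ has the distinct unimodular characteristic roots $e^{\pm\mathrm i\varphi}$, so the powers of its companion matrix are bounded. It follows that
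$$\max_{k\le L}|\xi_k'|=\mathcal O(\varepsilon+|\zeta|\rho^{-L}).$$

The anchor $\{1,2,G\}$ gives $\xi_G=\mathcal O(\varepsilon)$. Substituting into (12) gives
$$\{1+1/(2\rho^2)\}|\zeta|\le C(\varepsilon+|\zeta|\rho^{-L}).$$
For $G\ge G_0$, this forces $\zeta=\mathcal O(\varepsilon)$. All $\xi_g$, and hence the $\mathbb R^2$-components of all $f_b$, are then $\mathcal O(\varepsilon)$. The left side of (3) is at most $CG\varepsilon^2=CG^2\mathcal E^2$, as required.

**Part (c).** Let $A\ne[G]$ with $|A|\ge G/2$. We construct $\xi\in\mathbb R^A$ with three properties:

1. $\max_g|\xi_g|\le C$.
2. With $x_g=\xi_gv_g$, some triple $T\subseteq A$ has $|D_T(x)|\ge c$.
3. The equations of all but at most two anchors inside $A$ hold. On the exceptional anchors, $|\xi_g|\le C\rho^{-|A|}$.

Given such a vector, set $y_b=0$ for the exceptional anchors. For every other anchor, choose a bounded $y_b$ with $v_g^\top y_b=\xi_g$ on $b\cap A$. Then
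$$M(\|x\|^2+\|y\|^2)+J_A(x,y)\le C\big(G^2+Gp^{\alpha+\beta}+p^{1+\beta}\rho^{-2|A|}\big).$$
This gives $\delta(A)\ge cG^{-1}\min\{\rho^{|A|}p^{-(1+\beta)/2},\,p^{-(\alpha+\beta)/2}\}$, and Theorem 1 proves (c).

To construct $\xi$, let $j$ be the largest index missing from $A$.

*Case 1: $j\le L-3$.* Let $z$ be the solution of
$$v_{j-1}^\top z=-\rho^{j-1-L},\qquad(\sin\varphi)\,v_G^\top z=-1-1/(2\rho^2).$$
It is bounded, because $v_{j-1}$ and $v_G$ are not parallel. Set $\xi_k=\rho^{k-L}+v_k^\top z$ for $j<k\le L$, and $\xi_k=0$ elsewhere in $A$.

Equation (11) holds for anchors that lie on one side of $j$. The only anchor of that type that can straddle $j$ inside $A$ is $\{j-1,j+1,j+2\}$. Its equation holds because $\rho^{k-L}+v_k^\top z$ vanishes at $k=j-1$. Equation (12) holds by the choice of $z$. If $\{1,2,3\}$ or $\{1,2,G\}$ lies in $A$, then $\xi$ vanishes on it. Thus no anchor is exceptional. For $T=\{L-2,L-1,L\}$,
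$$|D_T(x)|=|\mu_L|\sin\varphi=(1+2\rho^{-2})\sin\varphi .$$

*Case 2: $j\ge L-2$.* Let $\tau$ be the largest member of $A$ below $j$. At most three indices exceed $j$, so $\tau\ge|A|-3$. For $k\in A$, set $\xi_k=\rho^{k-\tau}$ if $k\le\tau$, and $\xi_k=v_k^\top z$ if $k>j$. Here $z=0$ unless $(j,\tau)=(L-2,L-3)$, in which case $z$ solves $v_{L-3}^\top z=1$ and $v_G^\top z=0$.

Equation (11) holds for anchors below $j$. The anchors $\{L-3,L-1,L\}$ and $\{L-1,L,G\}$, whenever they lie in $A$ and contain an index above $j$, are satisfied with $y_b=z$. The only other anchors that can lie in $A$ are $\{1,2,3\}$ and $\{1,2,G\}$. On these, $|\xi_g|\le\rho^{3-\tau}\le\rho^{6-|A|}$.

Finally, fix an integer $k_0$ with $4\rho^{-k_0}\le\sin(\pi/(2\ell))$. The set $A$ has at least $G/2-k_0-3$ members in $[1,\tau-k_0]$. For large $G$, two of them, $i<i'$, satisfy $i'-i\le4$, so their directions are not parallel. For $T=\{i,i',\tau\}$, expanding along the last column gives
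$$|D_T(x)|\ge\sin\frac\pi{2\ell}-2\rho^{-k_0}\ge\frac12\sin\frac\pi{2\ell}.$$
Properties 1–3 therefore hold in both cases. ∎
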